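\documentclass[pra,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\hil}{\mathcal H}
\newcommand{\St}{\mathcal S}
\newcommand{\X}{\mathcal X}
\newcommand{\code}{\mathcal C}
\newcommand{\ep}{\varepsilon}
\newcommand{\vx}{\underline{x}}
\newcommand{\sci}{\underline{\mathrm{sc}}}
\newcommand{\scs}{\overline{\mathrm{sc}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A short proof of the strong converse exponent formula for constant composition classical-quantum channel coding}
\author{Claude}
\date{Autonomous unpublished manuscript}


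\begin{abstract}
Let $W$ be a memoryless classical-quantum channel with finite-dimensional output, $P$ a finitely supported input distribution, and $R\ge0$ a rate. Mosonyi and Ogawa [IEEE Transactions on Information Theory, 67(3):1668--1698, 2021] proved that the strong converse exponent for codes of composition $P$ is
\begin{align*}
\mathrm{sc}(W,R,P)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\left[R-\chi_\alpha^*(W,P)\right],
\end{align*}
with $\chi_\alpha^*(W,P)$ the weighted sandwiched R\'enyi divergence radius. We give a short, self-contained proof of this theorem. Codewords and decoding projections are chosen greedily for a tilted channel, and conjugation by a negative power of a reference state turns the projections into a decoder for $W$. One application of Brouwer's fixed point theorem selects both the reference state and the R\'enyi order. The proof needs no log-Euclidean divergences, pinching, minimax theorem, or additivity of the divergence radius.
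\end{abstract}

\maketitle

\section{Introduction}

A classical-quantum channel $W$ assigns to each letter $x$ of a set $\X$ a state $W(x)$ on a finite-dimensional Hilbert space $\hil$. Used $n$ times without memory, it turns a word $\vx=(x_1,\ldots,x_n)$ into the state $W(\vx)=W(x_1)\otimes\ldots\otimes W(x_n)$. To communicate at rate $R$, the sender represents about $e^{nR}$ messages by such words, and the receiver tries to identify the message by a measurement.

Below the Holevo capacity the probability of success can be made to approach one \cite{H,SW}, whereas above it this probability vanishes \cite{ON99,W}, and does so exponentially fast \cite{ON99,N}. The smallest possible exponent of this decay is the strong converse exponent. For classical channels it was found by Arimoto \cite{A73} and by Dueck and K\"orner \cite{DK}, and Csisz\'ar \cite{Csiszar} expressed its constant composition version through a weighted R\'enyi divergence radius. Mosonyi and Ogawa solved the classical-quantum problem, first without constraints \cite{MO17}, and then for codes of a given finitely supported composition $P$ \cite{MO21}. The latter result reads
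\begin{align}\label{intro formula}
\mathrm{sc}(W,R,P)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\left[R-\chi_\alpha^*(W,P)\right],
\qquad
\chi_\alpha^*(W,P):=\inf_{\sigma}\sum_{x\in\X}P(x)D_\alpha^*(W(x)\|\sigma),
\end{align}
where $\sigma$ runs over the states on $\hil$, and $D_\alpha^*$ is the sandwiched R\'enyi divergence \cite{MDSFT,WWY}.

The difficulty in \eqref{intro formula} is to construct codes that attain the right-hand side. In \cite{MO21} this is done in three stages. First, a random coding bound and an information spectrum estimate show how a good code for an auxiliary channel performs on $W$. A variational formula from \cite{MO17} expresses the resulting exponent, which is suboptimal in general, through log-Euclidean R\'enyi divergences. Second, this bound is applied to long blocks of the channel, pinched by a universal symmetric state, which gives \eqref{intro formula} with a regularized radius. Third, the regularization is removed by an additivity theorem, proved by characterizing the minimizer $\sigma$ with the help of convexity and Fr\'echet derivatives. A change of measure followed by pinching is also the method behind recent results on state merging \cite{BCRT} and private communication \cite{CHT}. For unconstrained coding there is another route, which rounds non-signaling codes with the matrix Chernoff bound and then invokes results on composite hypothesis testing \cite{FSS,OB}.

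Here we prove \eqref{intro formula} directly. Writing $u=(\alpha-1)/\alpha$, one may read the definition of $D_\alpha^*$ as the factorization
\begin{align}\label{intro factorization}
W(x)=e^{uD_\alpha^*(W(x)\|\sigma)}\,\sigma^{u/2}\,V(x)^{1-u}\,\sigma^{u/2},
\end{align}
in which $V(x)$ is a state. We take $V$ as the auxiliary channel, but we do not keep its decoder unchanged. Instead, we conjugate the decoder by $(\sigma^{\otimes n})^{-u/2}$, which cancels the outer factors in \eqref{intro factorization} exactly. The sandwiched divergence then appears in the success probability at once, and in single-letter form. The resulting code attains the optimal exponent if the average output of $V$ is $\sigma$ and the Holevo quantity of $V$ matches $R$. Brouwer's theorem provides a pair $(u,\sigma)$ that meets a sufficient substitute for these two conditions, at every rate.

Several ingredients are borrowed. The use of an auxiliary channel, and the enlargement of a code beyond the rate that this channel supports, go back to \cite{DK}. The greedy selection of codewords is Feinstein's argument \cite{Feinstein}, in the quantum form with projective decoders due to Winter \cite[Theorem 10]{W}, \cite[Remark II.5]{Wthesis}. The tilted states $V(x)$ and the two conditions on them are familiar from the study of R\'enyi information measures \cite{HT,Nakiboglu,MO21,CN,CT}; see Remark \ref{rem:center}. What is new, to our knowledge, is the conjugation of the decoder, together with the observation that any approximate solution of the two conditions will do, so that nothing has to be proved about minimizers.

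Section \ref{sec:prelim} fixes the notation and states the textbook facts that we use. Section \ref{sec:radii} introduces the tilted channels and selects $(u,\sigma)$. In Section \ref{sec:sc} we state the theorem precisely and construct the codes. The known argument for the opposite inequality is given in Appendix \ref{sec:optimality}. No result of \cite{MO17,MO21}, and no coding theorem, is assumed.

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, and $t_+:=\max\{t,0\}$. Throughout, $d:=\dim\hil<+\infty$. We write $\St(\hil)$ for the states on $\hil$ and $\St(\hil)_{++}$ for the invertible ones. Powers of a positive semi-definite operator $A$ are taken on its support, $A^0$ is its support projection, and $\norm{A}_p:=(\Tr A^p)^{1/p}$. For $\varrho\in\St(\hil)$ and $\sigma\in\St(\hil)_{++}$, the relative entropy is $D(\varrho\|\sigma):=\Tr\varrho(\log\varrho-\log\sigma)\ge0$. We abbreviate $\sigma^{\otimes n}$ to $\sigma_n$.

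The input set $\X$ may be infinite, and $\mathcal P_f(\X)$ stands for the finitely supported probability distributions on it. For a channel $V:\X\to\St(\hil)$ and $P\in\mathcal P_f(\X)$, put $V(P):=\sum_xP(x)V(x)$. The type $P_{\vx}$ of a word $\vx\in\X^n$ is its empirical distribution, and $\X^n_{P_n}$ is the set of words of type $P_n$. If $P_n$ is a type of length-$n$ words with $\supp P_n\subseteq\supp P$, then \cite[Chapter 2]{CK}
\begin{align}\label{type bound}
P^{\otimes n}(\X^n_{P_n})\ge(n+1)^{-|\supp P|}e^{-nD(P_n\|P)},
\end{align}
where $D(P_n\|P)$ is the classical relative entropy.

Besides \eqref{type bound} and Chebyshev's inequality, the construction of the codes uses Brouwer's theorem: a continuous map of a non-empty compact convex subset of a finite-dimensional real vector space into itself has a fixed point. In Appendix \ref{sec:optimality} we also use the H\"older and the Araki--Lieb--Thirring \cite{Araki} inequalities: for $A,B\ge0$, $0<u<1$ and $r\ge1$,
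\begin{align}\label{trace inequalities}
\Tr AB\le\norm{A}_{1/(1-u)}\norm{B}_{1/u},
\qquad
\Tr(BAB)^r\le\Tr B^rA^rB^r.
\end{align}

\section{Divergence radii and tilted channels}\label{sec:radii}

From now on, a channel $W:\X\to\St(\hil)$, a distribution $P\in\mathcal P_f(\X)$ and a rate $R\ge0$ are fixed.

\subsection{Sandwiched R\'enyi divergences}

For $\alpha>1$ and states $\varrho,\sigma$, let
\begin{align*}
D_\alpha^*(\varrho\|\sigma):=\frac{1}{\alpha-1}\log\Tr\left(\sigma^{\frac{1-\alpha}{2\alpha}}\varrho\,\sigma^{\frac{1-\alpha}{2\alpha}}\right)^{\alpha}
\end{align*}
if $\varrho^0\le\sigma^0$, and $D_\alpha^*(\varrho\|\sigma):=+\infty$ otherwise. It is convenient to work with the parameter $u=(\alpha-1)/\alpha$. For $u\in[0,1)$ and $\sigma\in\St(\hil)_{++}$, define
\begin{align*}
f_{u,\sigma}(x):=\log\norm{\sigma^{-u/2}W(x)\sigma^{-u/2}}_{1/(1-u)},
\qquad
f_{u,\sigma}(P'):=\sum_xP'(x)f_{u,\sigma}(x),\quad P'\in\mathcal P_f(\X).
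\end{align*}
Thus $f_{u,\sigma}(x)=uD^*_{1/(1-u)}(W(x)\|\sigma)$ for $u>0$, and the exponent in \eqref{intro formula} is
\begin{align}\label{E def}
E:=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\left[R-\chi_\alpha^*(W,P)\right]
=\sup_{u\in[0,1)}\ \sup_{\sigma\in\St(\hil)_{++}}\left[uR-f_{u,\sigma}(P)\right].
\end{align}
Invertible states suffice here because a finite value of $D_\alpha^*(\varrho\|\sigma)$ is the limit of $D_\alpha^*(\varrho\|(1-t)\sigma+tI/d)$ as $t\searrow0$. By continuity in $u$, it makes no difference whether $u=0$ is included.

The \emph{tilted channel} $V_{u,\sigma}:\X\to\St(\hil)$ is given by
\begin{align*}
V_{u,\sigma}(x):=\left(e^{-f_{u,\sigma}(x)}\,\sigma^{-u/2}W(x)\sigma^{-u/2}\right)^{1/(1-u)};
\end{align*}
these operators have trace one by the definition of $f_{u,\sigma}$. Raising them to the power $1-u$ and taking tensor products gives
\begin{align}\label{factorization}
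\sigma_n^{-u/2}\,W(\vx)\,\sigma_n^{-u/2}=e^{nf_{u,\sigma}(P_{\vx})}\,V_{u,\sigma}(\vx)^{1-u},\qquad\vx\in\X^n.
\end{align}
Finally, let
\begin{align*}
J_{u,\sigma}:=\sum_xP(x)D(V_{u,\sigma}(x)\|\sigma)\ge0.
\end{align*}
Both $V_{u,\sigma}(x)$ and $J_{u,\sigma}$ are continuous in $(u,\sigma)\in[0,1)\times\St(\hil)_{++}$, since $A^p$ is jointly continuous in $A\ge0$ and $p\ge1$, and the von Neumann entropy is continuous.

\subsection{The choice of the order and the reference state}

\begin{lemma}\label{lemma:fixed point}
For every $\ep\in(0,1)$ there are $u\in[0,1)$ and $\sigma\in\St(\hil)_{++}$ such that
\begin{align}\label{matching}
V_{u,\sigma}(P)\le e^{\ep}\sigma
\qquad\text{and}\qquad
(R-J_{u,\sigma})_+\le u(R-J_{u,\sigma})+\ep R.
\end{align}
\end{lemma}
\begin{proof}
Let $c(t)$ be the point of $[0,1-\ep]$ nearest to $t\in\mathbb R$. The map
\begin{align*}
(u,\sigma)\mapsto\Big(c(u+R-J_{u,\sigma}),\ \ e^{-\ep}V_{u,\sigma}(P)+(1-e^{-\ep})I/d\Big)
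\end{align*}
sends the non-empty compact convex set $[0,1-\ep]\times\{\sigma\in\St(\hil):\sigma\ge(1-e^{-\ep})I/d\}$ continuously into itself, and so it has a fixed point $(u,\sigma)$. The second coordinate gives $\sigma\ge e^{-\ep}V_{u,\sigma}(P)$. The first coordinate gives $u=0$ if $J_{u,\sigma}>R$, and $u=1-\ep$ if $J_{u,\sigma}<R$. In both cases, and also if $J_{u,\sigma}=R$,
\begin{equation*}
(R-J_{u,\sigma})_+-u(R-J_{u,\sigma})=\ep(R-J_{u,\sigma})_+\le\ep R.\qedhere
\end{equation*}
\end{proof}

\begin{rem}\label{rem:center}
The two conditions in \eqref{matching} relax the first-order conditions for the double supremum in \eqref{E def}. The equation $\sigma=V_{u,\sigma}(P)$ is the characterization of the weighted divergence center in \cite{MO21}, which has predecessors in \cite{HT,Nakiboglu}. The equation $J_{u,\sigma}=R$ determines the optimal order at intermediate rates for classical channels \cite[Section IV]{CN}, and related derivative formulas for quantum tilted states are given in \cite{CT}. Brouwer's theorem was applied to a similar equation, at a fixed order below one, in \cite{AC} and \cite[Appendix A]{MO21}. We use none of these facts. In particular, we need not know whether $\sigma$ is close to a minimizer, because the inequality $uR-f_{u,\sigma}(P)\le E$ holds for every pair $(u,\sigma)$.
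\end{rem}

\section{Strong converse exponent with constant composition}\label{sec:sc}

\subsection{The main result}

A code $\code_n$ of length $n$ and size $|\code_n|=M$ consists of codewords $\vx_1,\ldots,\vx_M\in\X^n$, not necessarily distinct, and operators $\Lambda_1,\ldots,\Lambda_M\ge0$ on $\hil^{\otimes n}$ that sum to $I$. Its success probability is
\begin{align*}
P_s(\code_n):=\frac1M\sum_{m=1}^M\Tr W(\vx_m)\Lambda_m.
\end{align*}
A sequence $(\code_n)_{n\in\mathbb N}$ has \emph{rate at least $R$} if $\liminf_n\frac1n\log|\code_n|\ge R$. It has \emph{constant composition $P$} if all codewords of $\code_n$ share a type $P_n$, and $\norm{P_n-P}_1\to0$. Taking infima over the sequences with both properties, define
\begin{align*}
\sci(W,R,P):=\inf\,\liminf_{n\to+\infty}-\frac1n\log P_s(\code_n),
\qquad
\scs(W,R,P):=\inf\,\limsup_{n\to+\infty}-\frac1n\log P_s(\code_n).
\end{align*}
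The exponents $\sci(W,R,P)^*$ and $\scs(W,R,P)^*$ are defined in the same way, with constant composition weakened to $\max_m\|P_{\vx_m}-P\|_1\to0$. Among these four numbers, $\sci(W,R,P)^*$ is the smallest and $\scs(W,R,P)$ the largest, so the following theorem determines all of them.

\begin{theorem}[Mosonyi and Ogawa \cite{MO21}]\label{thm:main}
Let $\X$ be any non-empty set, $\hil$ finite-dimensional, $W:\X\to\St(\hil)$, $P\in\mathcal P_f(\X)$ and $R\ge0$. Then
\begin{align*}
\sci(W,R,P)^*=\scs(W,R,P)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\left[R-\chi_\alpha^*(W,P)\right].
\end{align*}
\end{theorem}

The right-hand side is the number $E$ in \eqref{E def}, and the theorem is the combination of Lemma \ref{lemma:lower} and Proposition \ref{prop:upper} below. The lemma is the standard half, and we prove it in Appendix \ref{sec:optimality}.

\begin{lemma}\label{lemma:lower}
$\sci(W,R,P)^*\ge E$.
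\end{lemma}

\subsection{Achievability}

\begin{prop}\label{prop:code}
Let $u\in[0,1)$, $\sigma\in\St(\hil)_{++}$ and $\ep>0$ satisfy $V_{u,\sigma}(P)\le e^{\ep}\sigma$. Then
\begin{align}\label{code bound}
\scs(W,R,P)\le uJ_{u,\sigma}-f_{u,\sigma}(P)+(R-J_{u,\sigma})_++6\ep.
\end{align}
\end{prop}
\begin{proof}
We drop the subscripts $u,\sigma$, and write $J=s-h$, where
\begin{align*}
s:=-\sum_xP(x)\Tr V(x)\log\sigma,\qquad h:=-\sum_xP(x)\Tr V(x)\log V(x).
\end{align*}
Choose types $P_n\to P$ with $\supp P_n\subseteq\supp P$, and put $T_n:=\X^n_{P_n}$.

\medskip
\noindent\emph{Step 1: typical subspaces.}
Let $\Pi$ be the spectral projection of $\sigma_n$ for the interval $[e^{-n(s+\ep)},e^{-n(s-\ep)}]$. For $\vx\in T_n$, obtain $\widetilde V(\vx)$ from $V(\vx)$ by setting all eigenvalues outside $[e^{-n(h+\ep)},e^{-n(h-\ep)}]$ to zero. Comparing eigenvalues, we have
\begin{align}\label{truncation}
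0\le\widetilde V(\vx)\le V(\vx),\qquad
\rank\widetilde V(\vx)\le e^{n(h+\ep)},\qquad
V(\vx)^{1-u}\ge e^{nu(h-\ep)}\,\widetilde V(\vx).
\end{align}
Measure each factor of $V(\vx)$ in an eigenbasis of $\sigma$, and record minus the logarithm of the eigenvalue found. This gives $n$ independent random variables. Their variances are uniformly bounded, as $\supp P$ is finite, and the average of their means depends only on $P_n$ and tends to $s$. By Chebyshev's inequality, $\Tr V(\vx)\Pi\to1$ uniformly in $\vx\in T_n$. The same argument with an eigenbasis and the eigenvalues of $V(x_i)$ in the $i$-th factor gives $\Tr\widetilde V(\vx)\to1$ uniformly; zero eigenvalues do not matter, since they occur with probability zero. Hence, for all large $n$,
\begin{align}\label{large n}
\Tr\widetilde V(\vx)\Pi\ge\frac34\quad\text{for all }\vx\in T_n,
\qquad\text{and}\qquad
P^{\otimes n}(T_n)\ge4e^{-n\ep},
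\end{align}
the second by \eqref{type bound} and $D(P_n\|P)\to0$. Fix such an $n$.

\medskip
\noindent\emph{Step 2: a greedy code for $V$.}
Let $L:=\lceil e^{n(J-4\ep)}\rceil$. We construct words $\vx_1,\ldots,\vx_L\in T_n$ and mutually orthogonal projections $Q_1,\ldots,Q_L\le\Pi$ with
\begin{align}\label{packing}
\Tr Q_m\le e^{n(h+\ep)},\qquad\Tr\widetilde V(\vx_m)Q_m\ge\frac12.
\end{align}
Let $1\le m\le L$, assume that the first $m-1$ pairs have been found, and put $Q:=\sum_{j<m}Q_j\le\Pi$. Then $\Tr Q\le(L-1)e^{n(h+\ep)}\le e^{n(s-3\ep)}$. By the hypothesis $V(P)\le e^\ep\sigma$ and the definition of $\Pi$,
\begin{align*}
\sum_{\vx\in T_n}P^{\otimes n}(\vx)\Tr V(\vx)Q
\le\Tr V(P)^{\otimes n}Q
\le e^{n\ep}\Tr\sigma_nQ
\le e^{n\ep}e^{-n(s-\ep)}\Tr Q
\le e^{-n\ep}.
\end{align*}
In view of \eqref{large n}, some $\vx_m\in T_n$ has $\Tr V(\vx_m)Q\le1/4$. Let $Q_m$ be the support projection of
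\begin{align*}
A:=(\Pi-Q)\,\widetilde V(\vx_m)\,(\Pi-Q).
\end{align*}
Then $Q_m\le\Pi-Q$, the rank of $Q_m$ is at most that of $\widetilde V(\vx_m)$, and
\begin{align*}
\Tr\widetilde V(\vx_m)Q_m=\Tr AQ_m=\Tr A=\Tr\widetilde V(\vx_m)\Pi-\Tr\widetilde V(\vx_m)Q\ge\frac34-\frac14.
\end{align*}
This gives \eqref{packing} and completes the induction.

\medskip
\noindent\emph{Step 3: a decoder for $W$.}
Define
\begin{align}\label{decoder}
\Lambda_m:=e^{-nu(s+\ep)}\,\sigma_n^{-u/2}\,Q_m\,\sigma_n^{-u/2},\qquad m=1,\ldots,L.
\end{align}
Since $\sum_mQ_m\le\Pi$, and the eigenvalues of $\sigma_n$ on the range of $\Pi$ are at least $e^{-n(s+\ep)}$, we have $\sum_m\Lambda_m\le e^{-nu(s+\ep)}\sigma_n^{-u}\Pi\le I$. By \eqref{factorization}, \eqref{truncation} and \eqref{packing},
\begin{align}
\Tr W(\vx_m)\Lambda_m
&=e^{nf(P_n)-nu(s+\ep)}\Tr V(\vx_m)^{1-u}Q_m\nonumber\\
&\ge\frac12\,e^{nf(P_n)-nu(s+\ep)+nu(h-\ep)}
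\ge\frac12\,e^{-n[uJ-f(P_n)+2\ep]}.\label{single message}
\end{align}
Add $I-\sum_m\Lambda_m$ to $\Lambda_1$, which preserves the lower bound in \eqref{single message}. Then enlarge the code to $M:=\max\{L,\lceil e^{nR}\rceil\}$ messages, giving each new message the codeword $\vx_1$ and the decoding operator $0$. The resulting code $\code_n$ has size at least $e^{nR}$, and all its codewords have type $P_n$. As $\lceil e^{nR}\rceil\le2e^{nR}$, we have $L/M\ge\frac12e^{-n[(R-J)_++4\ep]}$, and therefore
\begin{align*}
P_s(\code_n)\ge\frac14\,e^{-n[uJ-f(P_n)+(R-J)_++6\ep]}.
\end{align*}
Since $f(P_n)\to f(P)$, this proves \eqref{code bound}.
\end{proof}

\begin{prop}\label{prop:upper}
$\scs(W,R,P)\le E$.
\end{prop}
\begin{proof}
Given $\ep\in(0,1)$, take $(u,\sigma)$ from Lemma \ref{lemma:fixed point}. By \eqref{code bound}, \eqref{matching} and \eqref{E def},
\begin{align*}
\scs(W,R,P)&\le uJ_{u,\sigma}-f_{u,\sigma}(P)+u(R-J_{u,\sigma})+\ep(R+6)\\
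&=uR-f_{u,\sigma}(P)+\ep(R+6)\le E+\ep(R+6).
\end{align*}
Now let $\ep\searrow0$.
\end{proof}

\begin{rem}
If $\sigma$ commutes with every $W(x)$, then $uJ_{u,\sigma}-f_{u,\sigma}(P)=\sum_xP(x)D(V_{u,\sigma}(x)\|W(x))$, and \eqref{code bound} takes the form of the Dueck--K\"orner bound \cite{DK}. This relative entropy is what the change of measure in \cite{MO17,MO21} pays for using the decoder of the auxiliary channel on $W$. Without commutativity it can be much too large. For example, if $u>0$ and $W(x)$ is a pure state that does not commute with $\sigma$, then $V_{u,\sigma}(x)$ is a different pure state, and their relative entropy is infinite. The decoder \eqref{decoder} pays only $uJ_{u,\sigma}-f_{u,\sigma}(P)$, up to $2\ep$, whether or not the states commute. This is why no pinching is needed, and hence no blocking and no additivity theorem. The shape of \eqref{decoder} follows that of the optimizer $\sigma^{-u/2}V_{u,\sigma}(x)^u\sigma^{-u/2}$, up to scale, in the variational formula of Frank and Lieb for $D_\alpha^*$ \cite{FL}.
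\end{rem}

\appendix

\section{Optimality of the exponent}\label{sec:optimality}

The bound below is due to Nagaoka \cite{N}, and was applied to constant composition codes in \cite{CHDH,MO21}. We derive it from H\"older's inequality in place of data processing; for this point of view see also \cite{CG}.

\begin{proof}[Proof of Lemma \ref{lemma:lower}]
Fix $u\in(0,1)$ and $\sigma\in\St(\hil)_{++}$, and drop these subscripts. For $\vx\in\X^n$ and $0\le\Lambda\le I$, the identity \eqref{factorization} and the inequalities \eqref{trace inequalities} give
\begin{align*}
e^{-nf(P_{\vx})}\Tr W(\vx)\Lambda
=\Tr V(\vx)^{1-u}\sigma_n^{u/2}\Lambda\sigma_n^{u/2}
\le\norm{\sigma_n^{u/2}\Lambda\sigma_n^{u/2}}_{1/u}
\le\big(\Tr\sigma_n\Lambda^{1/u}\big)^u
\le(\Tr\sigma_n\Lambda)^u.
\end{align*}
For a code of size $M$, the numbers $\Tr\sigma_n\Lambda_m$ sum to one, so $\frac1M\sum_m(\Tr\sigma_n\Lambda_m)^u\le M^{-u}$ by concavity. Thus
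\begin{align*}
-\frac1n\log P_s(\code_n)\ge\frac un\log|\code_n|-\max_mf(P_{\vx_m}).
\end{align*}
The function $f$ is bounded on $\X$, even if $\X$ is infinite, because $\varrho\mapsto\log\|\sigma^{-u/2}\varrho\,\sigma^{-u/2}\|_{1/(1-u)}$ is continuous on the compact set $\St(\hil)$. Hence $\max_m\|P_{\vx_m}-P\|_1\to0$ implies $\max_mf(P_{\vx_m})\to f(P)$, and we get $\sci(W,R,P)^*\ge uR-f_{u,\sigma}(P)$. By \eqref{E def}, the supremum of the right-hand side over $u$ and $\sigma$ is $E$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC}
M.~Agueh and G.~Carlier.
Barycenters in the Wasserstein space.
{\em SIAM Journal on Mathematical Analysis}, 43(2):904--924, 2011.

\bibitem{Araki}
H.~Araki.
On an inequality of Lieb and Thirring.
{\em Letters in Mathematical Physics}, 19:167--170, 1990.

\bibitem{A73}
S.~Arimoto.
On the converse to the coding theorem for discrete memoryless channels.
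{\em IEEE Transactions on Information Theory}, 19:357--359, 1973.

\bibitem{BCRT}
M.~Berta, H.-C.~Cheng, R.~Rubboli, and M.~Tomamichel.
Strong converse exponent of quantum state merging.
arXiv:2608.27202, 2026.

\bibitem{CG}
H.-C.~Cheng and L.~Gao.
On strong converse theorems for quantum hypothesis testing and channel coding.
arXiv:2403.13584, 2024.

\bibitem{CHDH}
H.-C.~Cheng, E.~P.~Hanson, N.~Datta, and M.-H.~Hsieh.
Duality between source coding with quantum side information and c-q channel coding.
arXiv:1809.11143, 2018.

\bibitem{CHT}
H.-C.~Cheng, C.~Hirche, and M.~Tomamichel.
The exact strong converse exponent for private communication over quantum channels.
arXiv:2609.38144, 2026.

\bibitem{CN}
H.-C.~Cheng and B.~Nakibo\u{g}lu.
Refined strong converse for the constant composition codes.
arXiv:2002.11414, 2020.

\bibitem{CT}
H.-C.~Cheng and M.~Tomamichel.
No information transmission through quantum channels above capacity.
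arXiv:2609.08998, 2026.

\bibitem{Csiszar}
I.~Csisz\'ar.
Generalized cutoff rates and R\'enyi's information measures.
{\em IEEE Transactions on Information Theory}, 41(1):26--34, 1995.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner.
{\em Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd edition.
Cambridge University Press, 2011.

\bibitem{DK}
G.~Dueck and J.~K\"orner.
Reliability function of a discrete memoryless channel at rates above capacity.
{\em IEEE Transactions on Information Theory}, 25:82--85, 1979.

\bibitem{FSS}
O.~Fawzi, J.~Seif, and D.~Szil\'agyi.
Approximation algorithms for classical-quantum channel coding.
In {\em IEEE International Symposium on Information Theory}, 2019.

\bibitem{Feinstein}
A.~Feinstein.
A new basic theorem of information theory.
{\em Transactions of the IRE Professional Group on Information Theory}, 4:2--22, 1954.

\bibitem{FL}
R.~L.~Frank and E.~H.~Lieb.
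Monotonicity of a relative R\'enyi entropy.
{\em Journal of Mathematical Physics}, 54:122201, 2013.

\bibitem{HT}
M.~Hayashi and M.~Tomamichel.
Correlation detection and an operational interpretation of the R\'enyi mutual information.
{\em Journal of Mathematical Physics}, 57:102201, 2016.

\bibitem{H}
A.~S.~Holevo.
The capacity of the quantum channel with general signal states.
{\em IEEE Transactions on Information Theory}, 44(1):269--273, 1998.

\bibitem{MO17}
M.~Mosonyi and T.~Ogawa.
Strong converse exponent for classical-quantum channel coding.
{\em Communications in Mathematical Physics}, 355(1):373--426, 2017. arXiv:1409.3562.

\bibitem{MO21}
M.~Mosonyi and T.~Ogawa.
Divergence radii and the strong converse exponent of classical-quantum channel coding with constant compositions.
{\em IEEE Transactions on Information Theory}, 67(3):1668--1698, 2021. arXiv:1811.10599.

\bibitem{MDSFT}
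M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel.
On quantum R\'enyi entropies: A new generalization and some properties.
{\em Journal of Mathematical Physics}, 54:122203, 2013.

\bibitem{N}
H.~Nagaoka.
Strong converse theorems in quantum information theory.
In {\em Proceedings of ERATO Workshop on Quantum Information Science}, page 33, 2001.

\bibitem{Nakiboglu}
B.~Nakibo\u{g}lu.
The Augustin capacity and center.
{\em Problems of Information Transmission}, 55:299--342, 2019.

\bibitem{ON99}
T.~Ogawa and H.~Nagaoka.
Strong converse to the quantum channel coding theorem.
{\em IEEE Transactions on Information Theory}, 45(7):2486--2489, 1999.

\bibitem{OB}
A.~Oufkir and M.~Berta.
Quantum channel coding: Approximation algorithms and strong converse exponents.
arXiv:2410.21124, 2024.

\bibitem{SW}
B.~Schumacher and M.~Westmoreland.
Sending classical information via noisy quantum channels.
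{\em Physical Review A}, 56(1):131--138, 1997.

\bibitem{WWY}
M.~M.~Wilde, A.~Winter, and D.~Yang.
Strong converse for the classical capacity of entanglement-breaking and Hadamard channels via a sandwiched R\'enyi relative entropy.
{\em Communications in Mathematical Physics}, 331(2):593--622, 2014.

\bibitem{W}
A.~Winter.
Coding theorem and strong converse for quantum channels.
{\em IEEE Transactions on Information Theory}, 45(7):2481--2485, 1999. arXiv:1409.2536.

\bibitem{Wthesis}
A.~Winter.
{\em Coding Theorems of Quantum Information Theory}.
PhD thesis, Universit\"at Bielefeld, 1999. arXiv:quant-ph/9907077.

\end{thebibliography}

\end{document}
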